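# Sharp Convergence Rates for Bayesian Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tesauro, Rajan and Segal [12] showed that their tree search rule Bayes-UCT2 converges on finite bandit trees, but gave no rate. We determine the rate. With exact inference, the squared error at a node visited $N$ times is almost surely at most $(\ln N)^{-1+o(1)}$, whatever the depth and even when values are tied. The Bayes risk has exact order $1/(\ln N\,(\ln\ln N)^3)$ on every layered game tree of depth three or more, and is $\exp(-\Theta(\sqrt{\ln N}))$ at depths one and two. Changing only the exploration coefficient gives risk of order $1/N$, with the smallest constant that any search method can achieve. Finally, we prove that Gaussian approximation converges strictly more slowly than exact inference from depth five onward.

## 1 INTRODUCTION

*Monte-Carlo Tree Search* (MCTS) estimates the value of a decision problem from simulated trials, using the results so far to decide where to simulate next. The usefulness of such a method depends on how quickly its estimates improve, and here a convergence theorem alone says little. UCT [8] converges, yet on some trees the time it needs is a tower of exponentials whose height grows with the depth [4, 10].

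Tesauro, Rajan and Segal [12] proposed a Bayesian alternative. Every node carries the posterior distribution of its minimax value, and their rule Bayes-UCT2 scores a child by its posterior mean plus $\sqrt{2\ln N}$ posterior standard deviations. Their main theorem, given with a proof sketch, says that all nodes converge to the correct values when no two siblings are tied. Rates have since been proved for other sampling rules [5, 6, 11]. We know of none for Bayes-UCT2.

In this paper we first strengthen that theorem by removing the assumption on ties and proving an almost sure rate at every node (Theorem 1). We then find matching upper and lower bounds on the Bayes risk (Theorem 2). The risk changes character between depth two and depth three, and further depth affects only the constant. The reason is that an exact posterior carries the doubt about a neglected leaf all the way to the root.

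The resulting rate is still slow, and the proof shows how to repair it. With the coefficient $\sqrt N/\ln(N+8)$, the same rule is asymptotically Bayes-optimal for estimating the root value, including the leading constant (Theorem 3). It does as well with $N$ trials in total as one could do with $N$ trials at every leaf.

Lastly we examine the fast Gaussian approximation of [12]. It discards the tails on which the above mechanism relies, and we prove that its risk decays no faster than a power of an iterated logarithm (Theorem 4).

## 2 BAYES-UCT BACKGROUND

Consider a finite tree with $L$ leaves, in which each interior node has type MAX or MIN and at least two children. We call the tree *layered of depth $D$* if all leaves have depth $D$ and the types alternate by level. Widths may vary from node to node.

Leaf $\ell$ has an i.i.d. sequence of 0/1 outcomes with win rate $\theta_\ell$, and each visit reveals the next outcome. Let $X_s=X_s(\theta)$ be the minimax value of node $s$. We write $\Pi$ for the current posterior ($\Pi_t$ after $t$ trials), $\mu_s$ and $\sigma_s$ for the posterior mean and standard deviation of $X_s$, and $N_s$ for the visit count. Subscripts are dropped at the root.

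A trial descends from the root, choosing at node $s$ a child $i$ that

$$\text{maximizes } \mu_i+c(N_s)\sigma_i \ \text{ (MAX)},\qquad \text{minimizes } \mu_i-c(N_s)\sigma_i \ \text{ (MIN)}. \tag{1}$$

We call this quantity the *index* of $i$. Ties are broken arbitrarily. The coefficient $c$ is nondecreasing and unbounded. Bayes-UCT2 has $c(n)=\sqrt{2\ln n}$, with $c(0)=0$. Everything is symmetric under the *reflection* that exchanges $\theta$ with $1-\theta$, wins with losses, and MAX with MIN.

A prior is *admissible* if the rates are independent, with densities that are bounded, continuous and positive on $(0,1)$. This includes the priors in the convergence theorems of [12]. An admissible prior is *beta-like* if each density is within a constant factor of some $\mathrm{Beta}(\alpha,\alpha')$ density with $\alpha,\alpha'\ge1$. Uniform and truncated Gaussian priors are examples.

We use two measures of error. For fixed true rates $p$, let

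$$M_s=E_\Pi\big(X_s-X_s(p)\big)^2=\sigma_s^2+\big(\mu_s-X_s(p)\big)^2 .$$

For rates drawn from the prior, the *Bayes risk* after $N$ trials is $R_N=\mathbb E(\mu-X)^2=\mathbb E\sigma^2$. No other estimator based on the same trials has smaller risk.

Constants $K$ depend only on the tree and the prior. Constants $C$ may also depend on other parameters held fixed in the argument, but never on time. Both may change from line to line.

## 3 EXACT INFERENCE

We begin with some elementary facts. Chebyshev's inequality gives

$$\Pi(X_s>x)\ge q\quad\Longrightarrow\quad \mu_s+\sigma_s/\sqrt q\ \ge x. \tag{2}$$

Under an admissible prior, the posterior density $f_n$ of a leaf after any $n$ outcomes satisfies

$$f_n\ge 0.3^n/K\quad\text{on }[0.3,0.7], \tag{3}$$

because each outcome multiplies it there by at least $0.3$. Also, $X_s$ always equals the rate of some leaf below $s$, so its density is at most the sum of the densities of those leaves.

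Under a beta-like prior there is a constant $A\ge1$ such that every posterior $\Pi$ is within a factor $A$ of the corresponding product $\Pi^\circ$ of beta posteriors. Variances under $\Pi$ and $\Pi^\circ$ then agree within a factor $A$. In particular a leaf with $n$ visits has $\sigma_\ell^2\le K/n$. Its density is at most $K/\sigma_\ell$, since a log-concave density on the line is bounded by the reciprocal of its standard deviation [9].

Finally, let $\tau(t_0,m)$ be the first time $t\ge t_0$ at which the next trial goes to a leaf that already has at least $m$ visits. By counting, $\tau(t_0,m)\le t_0+Lm$. For any stopping time $\tau\le N$, the estimate $\mu(\tau)$ is available at time $N$, so

$$R_N\le \mathbb E\,\sigma^2(\tau). \tag{4}$$

### 3.1 CONVERGENCE PROOFS

Let $W_n$ be the number of wins in the first $n$ outcomes of a leaf with true rate $p$. For $g\ge1$, call the leaf *$g$-regular* if

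$$(W_n-np)^2\le 2n g_n\quad\text{for all }n\ge1,\qquad\text{where } g_n=g+\ln\log_2(4n).$$

Hoeffding's maximal inequality bounds the probability of $\max_{n\le2^k}(W_n-np)^2>2^k(g+\ln(k+1))$ by $2e^{-2g}(k+1)^{-2}$. Summing over $k\ge0$, a leaf is $g$-regular with probability at least $1-4e^{-2g}$.

*Lemma 1:* Consider a $g$-regular leaf with an admissible prior and true rate $p\in[\eta,1-\eta]$. Let $S_n(x)$ be the posterior probability of $\theta>x$ after $n$ outcomes. For each $\gamma\in(0,1)$ there is $C=C(\eta,g,\gamma)$ such that, for all $\varepsilon\in(0,1]$:

(a) after $n\ge1$ outcomes, $\Pi(|\theta-p|\ge\varepsilon)\le Cne^{-n\varepsilon^2}$ and $E_\Pi(\theta-p)^2\le Cn^{-1/2}$;

(b) $S_m(p-\varepsilon)\ge\varepsilon^\gamma/C$ for all $m\ge0$;

(c) $S_n(x+\varepsilon)\le C\varepsilon^{-\gamma}S_m(x)^{1-\gamma}$ whenever $n\ge m\ge0$ and $x+\varepsilon\le1-\eta/2$.

*Proof:* Put $\beta=\gamma/8$, and let $I(\theta)$ be the Bernoulli divergence $\mathrm{kl}(p,\theta)$. We have $I'(\theta)=(\theta-p)/(\theta(1-\theta))$ and hence $I\ge2(\theta-p)^2$. Together with $I\ge\eta|\operatorname{logit}\theta|-\ln2$, this gives $|\operatorname{logit}\theta-\operatorname{logit}p|\le C(\sqrt I+I)$.

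The log-likelihood ratio of $\theta$ to $p$ is

$$-nI(\theta)+(W_n-np)(\operatorname{logit}\theta-\operatorname{logit}p).$$

For $n\ge n_0(\eta,g,\gamma)$, regularity bounds the second term in absolute value by $\beta nI+Cg_n$. Moreover $e^{Cg_n}\le Cn^\beta$. Since $I\le C(\theta-p)^2$ near $p$, the prior integral of the likelihood ratio lies between $n^{-1/2-\beta}/C$ and $Cn^{-1/2+\beta}$. Therefore

$$C^{-1}n^{1/2-2\beta}e^{-(1+\beta)nI}\ \le\ f_n\ \le\ Cn^{1/2+2\beta}e^{-(1-\beta)nI},$$

where the upper bound holds on $(0,1)$ and the lower bound on $[\eta/4,1-\eta/4]$. The upper bound gives (a), with $C$ enlarged to cover $n<n_0$.

Let $J(x)=I(\max(x,p))$. For $n\ge n_0$ and $x\le1-\eta/2$,

$$C^{-1}n^{-2\beta}e^{-(1+3\beta)nJ(x)}\ \le\ S_n(x)\ \le\ Cn^{2\beta}e^{-(1-2\beta)nJ(x)}. \tag{5}$$

For the upper bound, use $I\ge J(x)$ to the right of $x$ and integrate the remaining factor $e^{-\beta nI}$. For the lower bound, integrate over the interval of length $n^{-1/2}$ starting at $\max(x,p)$. There $\sqrt I$ is $C$-Lipschitz, so $I\le(1+\beta)J(x)+C/n$.

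If $m<n_0$, then $S_m(1-\eta/2)\ge1/C$, which gives (b) and (c). So let $m\ge n_0$. For $m\le\varepsilon^{-3}$, (b) follows from (5). For $m>\varepsilon^{-3}$, part (a) gives $1-S_m(p-\varepsilon)\le Cme^{-m^{1/3}}\le1/2$, after enlarging $n_0$.

If $x\le p-\varepsilon/2$, then (c) follows from (b). Otherwise the formula for $I'$ gives $J(x+\varepsilon)\ge J(x)+\varepsilon^2/2$. Since $(1-\gamma)(1+3\beta)\le1-2\beta$, (5) yields

$$S_n(x+\varepsilon)/S_m(x)^{1-\gamma}\le Cn^{4\beta}e^{-n\varepsilon^2/4}\le C\varepsilon^{-\gamma}.\qquad\blacksquare$$

By distributivity, $X_s=\max_T\min_{\ell\in T}\theta_\ell$ for a finite family of leaf sets $T$. Suppose all leaves satisfy the hypotheses of Lemma 1. Applying (b) to a set $T$ that attains $X_s(p)$ shows that, at all times,

$$\Pi\big(X_s>X_s(p)-\varepsilon\big)\ge\varepsilon^{\gamma L}/C. \tag{6}$$

Let $B$ be the largest product of node widths along a path from the root to a leaf.

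*Lemma 2:* Suppose the next trial passes from $s$ through its child $j$ to the leaf $\ell$, and the exploration coefficient is at least $c>0$ at each interior node of this path. Under any joint prior, every child $i$ of $s$ has $\sigma_i\le\sigma_j+1/c$, and $\sigma_s\le\sqrt B\,(\sigma_\ell+4/c)$.

*Proof:* By reflection, take $s$ to be a MAX node. Let $k$ be a child of largest mean, and put $\Delta_i=\mu_k-\mu_i\in[0,1]$. Rule (1) gives

$$\sigma_i\le\sigma_j+\Delta_i/c. \tag{7}$$

Treating the cases $X_s<\mu_k$ and $X_s\ge\mu_k$ separately, we also get

$$\sigma_s^2\le E_\Pi(X_s-\mu_k)^2\le\sigma_k^2+\sum_{i\ne k}E_\Pi(X_i-\mu_i-\Delta_i)_+^2. \tag{8}$$

If $s$ has $d$ children, it follows that $\sigma_s\le\sqrt d\,(\sigma_j+1/c)$. Iterate down the path, using $d\ge2$ and $\sum_{r\ge0}2^{-r/2}<4$. $\blacksquare$

*Theorem 1:* (On-policy rate) Run Bayes-UCT2 on any finite tree, with an admissible prior and any true rates $p\in(0,1)^L$, ties allowed. With probability 1, every node $s$ is visited infinitely often, and $M_s=O\big((\ln N_s)^{-1+\delta}\big)$ for every $\delta>0$.

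*Proof:* Choose $\eta$ with $p\in[\eta,1-\eta]^L$. Almost surely all leaves are $g$-regular for some $g$, and the rest of the argument is deterministic.

Suppose $s$ is visited infinitely often and its child $i$ is not. Then $\sigma_i$ is eventually a positive constant. Some leaf below $s$ is visited infinitely often, and along the trials to that leaf, Lemmas 1(a) and 2 force $\sigma_i\to0$. This contradiction shows that all nodes are visited infinitely often. This step follows the idea of [12] and uses only $c(n)\to\infty$.

The trials through $s$ form a run of the same rule on the subtree of $s$, so it suffices to prove the rate at the root. Fix $\gamma\in(0,1)$, and put $V=X(p)$, $\varepsilon_0=(\ln N)^{-1/2}$ and $\tau=\tau(0,\lfloor N/L\rfloor)\le N$. Lemmas 1(a) and 2 give $\sigma(\tau)\le C\varepsilon_0$. By (2), (6) and their reflections,

$$|\mu(\tau)-V|\le\varepsilon_0+C\sigma(\tau)\varepsilon_0^{-\gamma L/2}.$$

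Thus $M(\tau)\le C\varepsilon_0^{2-\gamma L}$.

It remains to pass from time $\tau$ to time $N$. For $\varepsilon_0\le\varepsilon\le\eta/4$, Lemma 1(c) gives

$$\begin{aligned}\Pi_N(X>V+2\varepsilon)&\le\sum_T\prod_{\ell\in T}\Pi_N(\theta_\ell>V+2\varepsilon)\\&\le C\varepsilon^{-\gamma L}\,\Pi_\tau(X>V+\varepsilon)^{1-\gamma}\ \le\ C\varepsilon_0^{-\gamma L}\big(M(\tau)/\varepsilon^2\big)^{1-\gamma}.\end{aligned}$$

The lower tail is symmetric, and larger $\varepsilon$ are covered by the bound at $\eta/4$. Hence

$$M(N)=\int_0^{1/2}8\varepsilon\,\Pi_N(|X-V|>2\varepsilon)\,d\varepsilon\le4\varepsilon_0^2+C\varepsilon_0^{-\gamma L}M(\tau)^{1-\gamma}\le C(\ln N)^{-1+\gamma(L+1)}.$$

Since $\gamma$ is arbitrary, the theorem follows. $\blacksquare$

### 3.2 BAYES RISK

Finding the exact risk requires finer control of posterior tails. A minimax tree is a coherent system in the sense of reliability theory. The first step below is the closure theorem of Birnbaum, Esary and Marshall [2] for such systems, which we reprove for trees.

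*Lemma 3:* Let the prior be beta-like, and suppose $\sigma_s\le\Delta/z$ with $\Delta>0$ and $z\ge4A$. Then

$$E_\Pi(X_s-\mu_s-\Delta)_+^2\le Kz^{-2-\Delta/2}(\ln z)^{-2}.$$

If $s$ is a leaf, or a MIN node whose children are leaves, the left side is also at most $Ke^{-z/K}$. The reflected statements hold for lower tails.

*Proof:* Let $S(x)=\Pi^\circ(X_s>x)$. We claim that $S(\rho x)\le S(x)^\rho$ for $x\ge0$ and $\rho\ge1$. At a leaf this holds because $S$ is log-concave and $S(0)=1$. Minima preserve the property, since survival functions multiply. A maximum of two variables preserves it because

$$y_1^\rho+y_2^\rho-(y_1y_2)^\rho\le(y_1+y_2-y_1y_2)^\rho\qquad(0\le y_1,y_2\le1),$$

by convexity of $y^\rho$. This proves the claim. As $X_s\le1$, it implies $S(x+t)\le S(x)^{1+t}$ for $t\ge0$.

Chebyshev's inequality gives $S(\mu_s+\Delta/2)\le4A/z^2\le1/z$. Consequently

$$\Pi(X_s>\mu_s+\Delta+t)\le4A^2z^{-2-\Delta/2-t}.$$

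Integrating against $2t\,dt$ gives the first bound.

In the second case $S$ is itself log-concave. With $\kappa=2\sqrt A$, Chebyshev's inequality gives $S(\mu_s-\kappa\sigma_s)\ge3/4$ and $S(\mu_s+\kappa\sigma_s)\le1/4$. Hence $S(\mu_s+z\sigma_s)\le3^{-(z-\kappa)/(2\kappa)}$, which gives the second bound. $\blacksquare$

*Lemma 4:* In Lemma 2, let the prior be beta-like and $c\ge8A$. Then

$$\sigma_s^2\le K\sigma_\ell^2+\frac{K}{c^2(\ln c)^2}\sum c^{-|\mu_i-\mu_k|/2},$$

where the sum is over pairs of distinct siblings whose parent is on the path. In a layered tree of depth at most two, also $\sigma_s^2\le K\sigma_\ell^2+Ke^{-c/K}$.

*Proof:* By (7), $\sigma_k\le\sigma_j$, and every other child has either $\sigma_i\le2\sigma_j$ or $\sigma_i\le2\Delta_i/c$. In the first case its term in (8) is at most $4\sigma_j^2$. In the second case Lemma 3 applies with $z=c/2$. Iterate down the path. $\blacksquare$

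For the lower bound we construct rates at which one leaf is abandoned too early. Take a layered tree of depth at least three, reflected if necessary so that the parents of leaves are MAX nodes. Fix a leaf $b$ and a sibling $a$. Let $w$ (MAX), $u$ (MIN) and $r$ (MAX) be the three nearest ancestors of $b$. For $0<\Delta\le0.01$ and $0<\eta\le0.01$, let $\mathcal P(\Delta)$ be the set of rate vectors $p$ such that:

- $p_b\in[\eta,2\eta]$.
- The leaves below the siblings of $u$ have rates in $[0.51,0.52]$. We write $Z$ for the largest value of a sibling of $u$.
- $p_a=v$, where $v=Z-\Delta$.
- Every other leaf is *low*, with rate in $[0.3,0.4]$, if its branch leaves the path to $b$ at a MAX node. It is *high*, with rate in $[0.7,0.8]$, if the branch leaves at a MIN node.

If only $\theta_b$ is varied, then $X=Z$ for $\theta_b\le Z$, and $X=\theta_b$ for $Z\le\theta_b\le0.7$.

*Lemma 5:* For a beta-like prior, $\eta$ can be chosen so that the following holds for Bayes-UCT2. Let $N\ge N_0(g)$, $\lambda=\ln\ln N$, $1/\lambda\le\Delta\le0.01$ and $p\in\mathcal P(\Delta)$. If all leaves are $g$-regular, then the interval $H=[Z+1/\lambda,\,Z+2/\lambda]$ satisfies

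$$\Pi_N(\theta_b\in H)\ge(\ln N)^{-1-K\Delta}/K.$$

*Proof:* Throughout, $N$ is large in terms of $\eta$ and $g$, and the constants $K$ depend on neither. Let $Q_n$ be the posterior mean of $(\theta_b-v)_+^2$ after $n$ outcomes at $b$. Let $n^*$ be the first $n$ with $Q_n\le\Delta^2/(100\ln N)$. By (3) and Lemma 1(a), $0.3^n/K\le Q_n\le C(n+1)e^{-0.16n}$. Hence

$$\lambda/2<n^*\le20\lambda.$$

We claim that $b$ gets at most $n^*$ of the first $N$ trials. Suppose instead that one of them goes to $b$ when $N_b=n^*$, and consider that moment.

(i) *The coefficients are large.* Regularity and the formula for the beta variance give $\mu_b\le0.1$ and $\sigma_b^2\le K\eta/\lambda$. By (2) and Lemma 1(b), the index of $a$ is at least $0.45$ whenever $N_w\ge C$. Since $b$ is chosen, $c(N_w)\sigma_b\ge0.35$. Therefore

$$c(N_r)^2\ge c(N_u)^2\ge c(N_w)^2=2\ln N_w\ge\lambda/(K\eta).$$

(ii) *The side branches are well resolved.* By Lemma 2, every child of $w$ or $u$ has variance at most $K\eta/\lambda$. A variable with density at most $F$ has variance at least $1/(12F^2)$, and the density of a node is at most $\sum K/\sigma_\ell$, summed over its leaves. So each sibling $w'$ of $w$ has a leaf of variance at most $K\eta/\lambda$.

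Consider these leaves, together with the low siblings $a'$ of $b$. Their variances tend to zero with $N$, so their visit counts are large. Their rates lie in $[0.3,0.8]$, so regularity gives $\sigma_\ell^2\ge1/(KN_\ell)$. Each thus has at least $\lambda/(K\eta)$ visits.

We now fix $\eta$ so small that this count is at least $1000\lambda$ and that (i) gives $N_w\ge(\ln N)^9$. By Lemma 1(a) with $\varepsilon=0.1$, each of $\Pi(\theta_{a'}>v)$ and $\Pi(X_{w'}<v)$ is at most $(\ln N)^{-4}$.

(iii) *Leaf $a$ is well resolved.* Let $\ell\ne a$ be a child of $w$ with more than $C$ visits. When it was last chosen, its mean was at most $0.42$ and its index at least $0.45$. Thus $0.03\le c(N_w)\sqrt{K/(N_\ell-1)}$. Every child of $w$ other than $a$ therefore has at most $C+K\ln N_w$ visits. So $N_a\ge N_w/2$, and Lemma 1(a) gives $E_\Pi(\theta_a-v)^2\le(\ln N)^{-4}$.

(iv) *Node $r$ does not choose $u$.* We have

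$$|X_u-v|\le(\theta_b-v)_++|\theta_a-v|+\sum_{a'}(\theta_{a'}-v)_++\sum_{w'}(v-X_{w'})_+ .$$

Taking posterior $L^2$ norms, the index of $u$ is at most

$$v+\big(1+\sqrt{2\ln N}\big)\left(\frac{\Delta}{10\sqrt{\ln N}}+\frac L{(\ln N)^2}\right)<v+\frac\Delta2 .$$

Let $u'$ be a sibling of $u$ with value $Z$. By (6) with $\gamma=1/(2L)$,

$$\Pi(X_{u'}>Z-\Delta/2)\ge\lambda^{-1/2}/C\ge c(N_r)^{-2}.$$

By (2), the index of $u'$ is at least $Z-\Delta/2=v+\Delta/2$. So $r$ does not choose $u$, and this contradiction proves the claim.

It remains to bound the mass of $H$ after $n\le n^*$ outcomes at $b$. For $n\le\lambda/2$, (3) gives at least $(\ln N)^{-0.61}/(K\lambda)$, which suffices.

For $\lambda/2<n<n^*$, let $\varphi$ be the density of $\theta_b$ under $\Pi^\circ$. Since $W_n\le0.1n$, we have $(\ln\varphi)'\le-n$ on $[0.5,1)$. Thus $Q_n\le2A\varphi(v)/n^3$, and the definition of $n^*$ gives

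$$\varphi(v)\ge\frac{\lambda^3\Delta^2}{K\ln N}\ge\frac{\lambda}{K\ln N}.$$

Also $(\ln\varphi)'\ge-K\lambda$ on $[0.5,0.6]$. So the mass of $H$ is at least

$$(A\lambda)^{-1}\varphi(v)\,e^{-K\lambda(\Delta+2/\lambda)}\ge(\ln N)^{-1-K\Delta}/K.$$

Finally, the step from $n^*-1$ to $n^*$ multiplies this mass by at least $0.3$. $\blacksquare$

*Theorem 2:* (Exact Bayes risk) Run Bayes-UCT2 with a beta-like prior on a layered tree of depth $D$. As $N\to\infty$,

$$R_N=\begin{cases}\exp\big(-\Theta(\sqrt{\ln N})\big), & D=1,2,\\[1ex] \Theta\!\left(\dfrac1{\ln N\,(\ln\ln N)^3}\right), & D\ge3.\end{cases}$$

The upper bound in the second line holds on every finite tree.

*Proof:* For the upper bounds, put $m=\lfloor N/L\rfloor$, $c=c(m)$ and $\tau=\tau(0,m)$. The leaf selected at time $\tau$ has $\sigma_\ell^2\le K/m$. For $D\le2$, the bound follows at once from (4) and Lemma 4.

In general, each pair $i,k$ in the sum of Lemma 4 has $\sigma_i,\sigma_k\le K/c$, by Lemma 2. Jensen's inequality then gives

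$$E_{\Pi_\tau}c^{-|X_i-X_k|/2}\ge c^{-(|\mu_i-\mu_k|+\sigma_i+\sigma_k)/2}\ge c^{-|\mu_i-\mu_k|/2}/K.$$

Under the prior, $X_i$ and $X_k$ are independent with bounded densities, so $\mathbb E\,c^{-|X_i-X_k|/2}\le K/\ln c$. Summing over all sibling pairs of the tree, (4) and Lemma 4 give

$$R_N\le\frac Km+\frac K{c^2(\ln c)^3},$$

as required.

For the lower bounds, reveal all rates other than $\theta_b$. This leaves the posterior of $\theta_b$ unchanged, and

$$R_N\ge\mathbb E\,\mathrm{Var}\big(X\mid\text{the }N\text{ trials},\ (\theta_\ell)_{\ell\ne b}\big). \tag{9}$$

Fix $g$ with $4Le^{-2g}\le1/2$.

Let $D\ge3$. With probability at least $1/(C\lambda)$, the rates lie in $\mathcal P(\Delta)$ for some $\Delta\in[1/\lambda,2/\lambda]$ and all leaves are $g$-regular. On this event Lemma 5 gives $\Pi_N(\theta_b\in H)\ge1/(K\ln N)$. The reflection of Lemma 1(b) gives $\Pi_N(\theta_b\le Z)\ge1/C$. The values of $X$ on these two sets differ by at least $1/\lambda$, so the variance in (9) is at least $1/(C\lambda^2\ln N)$. Hence $R_N\ge1/(C\lambda^3\ln N)$.

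Let $D\le2$. Reflect if necessary, and take sibling leaves $a,b$ under a MAX node $w$. Put $n=\lceil K_1\sqrt{\ln N}\rceil$. Consider the event that $p_a\in[0.5,0.52]$, $p_b\in[0.3,0.4]$, the other leaves are low or high as before, $a$ is $g$-regular, and the first $n$ outcomes at $b$ are losses. Its probability is at least $0.6^n/K$.

After these losses $E_\Pi\theta_b^2\le K/n^2$. For a large enough constant $K_1$, the index of $b$ then stays below $0.4$ until time $N$, while the index of $a$ is at least $0.45$. So $N_b\le n$. Since $X=\theta_b$ on $[0.52,0.7]$, (3) shows that the variance in (9) is at least $0.3^n/K$. Thus $R_N\ge0.18^n/K$. $\blacksquare$

Lemma 5 also shows that the exponent in Theorem 1 is best possible. Fix $\Delta$ and $p\in\mathcal P(\Delta)$. By Lemma 1(b), the posterior probability that all high leaves exceed $0.65$ stays above $1/C$. If in addition $\theta_b\in H$, then $X\ge Z+1/\lambda$. So almost surely $M(N)\ge(\ln N)^{-1-K\Delta-o(1)}$, and $\Delta$ can be arbitrarily small.

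A slightly weaker upper bound needs no independence. At time $\tau$, the variance of the selected leaf is at most the posterior squared error of the average of its first $m$ outcomes. Summing over leaves gives $\mathbb E\sigma_\ell^2(\tau)\le L/(4m)$. By (4) and Lemma 2, exact inference under *any* joint prior therefore satisfies

$$R_N\le B\left(\frac L{2m}+\frac{16}{\ln m}\right),\qquad m=\lfloor N/L\rfloor\ge2.$$

### 3.3 OPTIMAL EXPLORATION

The factor $(\ln c)^{-2}$ in Lemma 4 lets us take $c(n)$ slightly below $\sqrt n$ and still obtain variance $O(1/n)$. This margin is enough to send almost every trial down the optimal line of play.

*Theorem 3:* (Asymptotic Bayes optimality) On any finite tree with a beta-like prior, rule (1) with $c(n)=\sqrt n/\ln(n+8)$ satisfies

$$\lim_{N\to\infty}NR_N=\mathbb E[X(1-X)].$$

Every sampling policy and estimator has $\liminf NR_N\ge\mathbb E[X(1-X)]$.

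*Proof:* Almost surely the true rates $p$ are distinct and all leaves are $g$-regular for some $g$. Let $\ell^*$ be the leaf reached by optimal play, and put $V=p_{\ell^*}=X(p)$. After $n$ outcomes at this leaf,

$$n\sigma_{\ell^*}^2\to V(1-V). \tag{10}$$

Indeed, this holds for the beta posterior, and it survives reweighting by a function that is bounded above and below and continuous at $V$.

For the lower bound, reveal the first $N$ outcomes of every leaf. This includes everything a policy can observe in $N$ trials. We have $X=\theta_{\ell^*}$ on a neighborhood of $p$, whose complement has exponentially small posterior mass by Lemma 1(a). So $N$ times the posterior variance of $X$ tends to $V(1-V)$, and Fatou's lemma applies.

For the upper bound, note that $c(m)^2(\ln c(m))^2\sim m/4$. By Lemma 4, for all large $m$,

$$\sigma_s^2\le K/m\quad\text{whenever the next trial passes through }s\text{ to a leaf with at least }m\text{ visits.} \tag{11}$$

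Fix $\delta\in(0,1/2)$, and put $m=\lfloor\delta N/L\rfloor$ and $\tau=\tau(N-Lm,m)\le N$. By (11), $N\sigma^2(\tau)$ is bounded by a deterministic constant. We now bound its limit superior.

As in Theorem 1, every node is visited infinitely often, so $\mu_s\to X_s(p)$. Suppose that at some time $t\le N$ the next trial goes to a leaf other than $\ell^*$ that has at least $m$ visits. At some node it chooses a child $j$ over the optimal child $k$. By (1) and (11), the advantage of $k$ over $j$ in posterior mean is at most $c(N)\sqrt{K/m}$, which tends to zero. For large $N$ this is impossible, since $t\ge m$ and the advantage converges to a positive limit. So for large $N$ the leaf selected at time $\tau$ is $\ell^*$, and it has at least $\tau-Lm\ge(1-2\delta)N$ visits.

At time $\tau$, let $s$ be a MAX node on the optimal line, with optimal child $j$. For each other child $i$, let $x_i$ be the midpoint of $X_i(p)$ and $X_j(p)$. Then

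$$0\le X_s-X_j\le\sum_{i\ne j}\big[(X_i-x_i)_++(x_i-X_j)_+\big].$$

By Lemma 2, $\sigma_i,\sigma_j\le K/c(m)$, while both means stay a fixed distance from $x_i$. By Lemma 3, each term has posterior second moment $O(c(m)^{-2-\xi})$ for some $\xi>0$, and this is $o(1/N)$. MIN nodes are symmetric. Summing along the line gives $E_{\Pi_\tau}(X-\theta_{\ell^*})^2=o(1/N)$.

With (10), we obtain $\limsup N\sigma^2(\tau)\le V(1-V)/(1-2\delta)$ almost surely. Apply (4) and the reverse Fatou lemma, and let $\delta\to0$. $\blacksquare$

## 4 GAUSSIAN APPROXIMATION

The fast implementation in [12] represents each leaf by a Gaussian with its posterior mean and variance. An interior node merges its children two at a time. Each merge replaces the maximum or minimum of two independent Gaussians by the Gaussian with the same mean and variance [3]. In this section $\mu_s$ and $\sigma_s$ denote the resulting approximations, and any merging order is allowed. We write $\ln_h$ for the $h$-fold iterated logarithm.

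*Theorem 4:* (Gaussian lower bound) Run Bayes-UCT2 with Gaussian approximation and a beta-like prior on a layered tree of depth $D\ge3$. Put $h=\lceil D/2\rceil$. There is a constant $C$ such that, for all large $N$, every estimator of $X$ from the $N$ trials has Bayes risk at least $(\ln_{h-1}N)^{-C}$.

*Proof:* Let $G=\max(G_1,G_2)$, where the $G_i$ are independent nondegenerate Gaussians. Then $\mathrm{Var}\,G>0$ and $E(G-\max(\mu_1,\mu_2))^2\le\sigma_1^2+\sigma_2^2$. So all approximate means are bounded by $K$, and Lemma 2 holds with $K/c$ in place of $1/c$ and $4/c$.

Fix distinct rates and regular outcomes, and for now let $C$ depend on the run. As in Theorem 1, all nodes are visited infinitely often. The means of all nodes and intermediate merges therefore converge to their true values. If $\mu_1-\mu_2\ge1/C$ and $\sigma_1,\sigma_2\le C/\sqrt{\ln n}$, the Gaussian tail bound gives

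$$\mathrm{Var}\,G\le2\sigma_1^2+2E(G_2-G_1)_+^2\le2\sigma_1^2+Cn^{-1/C}. \tag{12}$$

We claim that each non-optimal child $j$ of a node $s$ eventually satisfies $N_j\le(\ln N_s)^C$, and $N_j\le C\ln N_s$ if $j$ is a leaf. At late times, choosing $j$ requires $c(N_s)\sigma_j\ge1/C$. For a leaf, $\sigma_j^2\le K/N_j$ gives the claim.

For an interior node $j$ we use induction on height. By the induction hypothesis, all but $(\ln n)^C$ of the first $n=N_j$ visits to $j$ follow the optimal line from $j$. For large $n$, one of the last $n/2$ of these visits therefore reaches the end of that line when its leaf has at least $n/4$ visits. At that moment, Lemma 2 bounds by $C/\sqrt{\ln n}$ the standard deviation of every input to a merge along the line. Repeated use of (12) and its reflection gives $\sigma_j^2\le Cn^{-1/C}$. Since $j$ was chosen, $n^{1/C}\le C\ln N_s$, which proves the claim.

Now reflect so that the parents of leaves are MAX nodes. The path to a leaf $b$ then contains $h$ MAX nodes. Take disjoint open intervals $I_1<\dots<I_h$ in $(0.3,0.5)$, and consider rates such that:

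- $p_b\in(0.1,0.2)$;
- leaves branching off at the $i$-th MAX node from the bottom have rates in $I_i$;
- leaves branching off at MIN nodes have rates in $(0.7,0.8)$.

These rates have positive prior probability, and the move toward $b$ is non-optimal at all $h$ MAX nodes. Applying the claim $h$ times gives $N_b=O(\ln_hN)$ almost surely. So there are deterministic $C_0$ and $N_0$ such that, with positive probability, the rates are of this form and $N_b\le C_0\ln_hN$ for all $N\ge N_0$.

With the other rates fixed, $X=\theta_b$ for $\theta_b\in[0.5,0.7]$. Inequality (9) holds for any sampling policy and estimator. Together with (3), it bounds the risk below by a constant times $0.3^{\,C_0\ln_hN}$, which is a negative power of $\ln_{h-1}N$. $\blacksquare$

For $D\ge5$ this risk is at least $(\ln\ln N)^{-C}$, whereas exact inference achieves $o(1/\ln N)$. This agrees in direction with the experiments of [12], in which the Gaussian version lost ground to exact inference as the depth increased.

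## 5 RELATED WORK

The closest work is [12], which supplies the algorithm, the model and the qualitative convergence theorem. Greshler et al. [6] prove a finite-time Bayesian regret bound for Thompson sampling in single-agent trees, and use Bayes-UCT2 as an experimental baseline. Dam et al. [5] propagate Gaussian uncertainty through power-mean backups and give polynomial rates for their Thompson sampling variant. Neither analysis covers rule (1) with posterior max/min backups.

Coquelin and Munos [4] and Orseau and Munos [10] prove super-exponential lower bounds for UCT. Theorem 4 adapts their idea of nesting apparently inferior moves. Theorem 2 shows that, under exact inference, such nesting cannot add further logarithms to the rate. For ordinary bandits, the danger of a bonus that relies only on an estimated variance is familiar from Audibert, Munos and Szepesvári [1]. Our lower bound for $D\le2$ has that character.

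The use of polynomial exploration bonuses to obtain polynomial rates in MCTS is due to Shah, Xie and Xu [11]. They bound the bias of an average-backup estimate by $O(N^{-1/2})$, apart from the error of the leaf evaluator. Theorem 3 uses a bonus in the same spirit. In the bandit-tree model it controls the full mean squared error and attains the optimal constant. Kaufmann and Koolen [7] study the same model with a different goal, that of identifying the best root move at a fixed confidence level.

## 6 CONCLUSIONS

We have turned the convergence theorem for Bayes-UCT2 into a sharp rate. Exact inference makes the order of the risk independent of depth from depth three onward, and Gaussian approximation loses this property. A larger exploration coefficient makes exact inference asymptotically Bayes-optimal for the root value.

These results concern a fixed tree as $N\to\infty$. The constants in Theorem 2 depend on the tree, and the lower bounds may take effect only at budgets far beyond those of the experiments in [12]. We have not determined the best dependence on the shape of the tree, nor an upper bound matching Theorem 4. It would also be useful to know whether some cheap approximation retains enough of the posterior tails to match exact inference.
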